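# Straightness Is Not Enough: Flow Matching over Straight Trajectories Collapses to the Mean

Claude

*Autonomous unpublished manuscript*

## Abstract

Optimal Flow Matching (OFM) minimizes the Flow Matching (FM) loss over the straight vector fields generated by convex potentials, and it recovers the optimal transport map from any plan. One-step sampling needs only straightness, so we ask what the same minimization returns over **all** straight fields. We give a sharp answer for a fixed plan padded with Gaussian coordinates up to dimension $D$. First, straightness is almost free. It raises the minimal loss by

$$\frac{\pi^2}{D^2}\int_0^1t(1-t)\,\mathbb E\|\ddot Z_t\|^2dt+o(D^{-2}),$$

where $Z_t$ is the curved FM trajectory. Second, near-minimizers do not learn a transport map. They converge to the conditional mean $\mathbb E[x_1\mid x_0]$, which is a constant for the independent plan. Both facts follow from an exact limit of the rescaled loss. Without padding, for well-conditioned log-concave targets, we construct collapsed straight fields with excess loss $O(D^{1/3})$, whereas OFM has excess loss of order $D$.

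## 1 Introduction

Flow Matching [2, 3] learns a vector field whose flow moves a source distribution to a target. Its trajectories are usually curved, which makes sampling expensive. Kornilov, Mokrov, Gasnikov and Korotin [1] remove the curvature by restricting the FM loss to fields that move each point $x$ along the segment to $\nabla\Psi(x)$, with $\Psi$ convex. They prove that this restricted problem returns the Optimal Transport (OT) map for every input plan.

Their restriction has two ingredients: the paths are **straight**, and the endpoint map is the **gradient of a convex function**. In dimension one these are the same condition. In higher dimensions, fast sampling uses only the first, and the second calls for input convex networks, which [1] lists as a limitation. This suggests a question:

*What does one FM minimization learn if we keep exact straightness and drop the convex potential?*

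One might expect some other straight transport map, since many exist. One might also expect the loss to stay well above its unconstrained minimum, since the FM field is curved. In high dimension both expectations fail.

**Contributions.** We compute the limit of the FM loss over straight fields, with sharp constants, as a functional of the learned one-step map (§3.1). It equals a weighted acceleration energy plus a least squares regression of $x_1$ on $x_0$. This determines the cost of straightness and shows that near-minimizers collapse. We also show that collapsed fields beat the OT field for the fully independent plan, without padding (§3.2). A closed-form example displays the mechanism (§4).

## 2 Background and Related Works

**Notations.** Transport plans are denoted by $\gamma$, and $\pi$ is the number $3.14\ldots$. For $(x_0,x_1)\sim\gamma$ we put $x_t=(1-t)x_0+tx_1$ and write $p_t$ for its law. We normalize $\mathbb W_2^2(p_0,p_1)=\min_\gamma\mathbb E\|x_1-x_0\|^2$. The symbol $\#$ is the push-forward, $B(x,r)$ is a closed ball, and $B_r=B(0,r)$.

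### 2.1 Flow Matching (FM)

The FM loss and its unconstrained minimizer are

$$\mathcal L^\gamma(v)=\int_0^1\mathbb E\|v_t(x_t)-(x_1-x_0)\|^2dt,\qquad u_t(x)=\mathbb E[x_1-x_0\mid x_t=x].$$

The *excess loss* of a field $v$ is

$$\mathcal L^\gamma(v)-\mathcal L^\gamma(u)=\int_0^1\mathbb E\|v_t(x_t)-u_t(x_t)\|^2dt.\tag{1}$$

If $u$ is $C^1$, the solution of $\dot Z_t=u_t(Z_t)$ with $Z_0\sim p_0$ satisfies $Z_t\sim p_t$ [3; 17, §8.1]. Its acceleration is $\ddot Z_t=a_t(Z_t)$, where $a=\partial_tu+(\nabla u)u$.

### 2.2 Optimal Flow Matching (OFM)

For convex $\Psi$ with conjugate $\overline\Psi$, let $u^\Psi$ be the field with trajectories $(1-t)x+t\nabla\Psi(x)$. By [1, Lemma 2],

$$\mathcal L^\gamma(u^\Psi)=2\,\mathbb E\big[\Psi(x_0)+\overline\Psi(x_1)-\langle x_0,x_1\rangle\big].$$

Hence the Brenier potential is optimal for every plan. By Kantorovich duality, its excess loss is

$$\mathcal E_{OFM}=\int_0^1\mathbb E\|\dot Z_t\|^2dt-\mathbb W_2^2(p_0,p_1)\ \ge\ \int_0^1\mathbb E\|\dot Z_t-(Z_1-Z_0)\|^2dt.\tag{2}$$

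This is positive whenever the FM trajectories accelerate.

## 3 Flow Matching over All Straight Fields

We state the main theorem in §3.1, treat the independent plan without padding in §3.2, and compare with earlier work in §3.3. The proofs are in Appendix A.

### 3.1 Theory: the Limiting Loss

**Straight vector fields.** Call a $C^1$ map $T:\mathbb R^D\to\mathbb R^D$ *straight* if $T_t=(1-t)\,\mathrm{id}+tT$ is a diffeomorphism of $\mathbb R^D$ for every $t\in[0,1)$. Let $\mathcal S_D$ be the set of such maps. The field

$$v^T_t=(T-\mathrm{id})\circ T_t^{-1}$$

has the non-crossing trajectories $T_t(z)$, so it is integrated exactly by one evaluation of $T$. Gradients of $C^2$ convex functions are straight, and for $D=1$ there are no other straight maps. We write $\mathcal E(T)$ for the excess loss (1) of $v^T$.

**Regular plans.** Call a function of $x$, or of $(t,x)\in[0,1]\times\mathbb R^d$, *tame* if it is smooth and its derivatives of order at most two are bounded by a polynomial in $\|x\|$. A plan $\gamma$ on $\mathbb R^d\times\mathbb R^d$ is *regular* if:

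- all its moments are finite;
- $p_t(x)$ is a continuous positive density on $[0,1]\times\mathbb R^d$;
- $u$ is tame.

Every finite mixture of nondegenerate Gaussians on $\mathbb R^{2d}$ is regular, by the explicit formula for $u$ in [5]. Put

$$\mathcal A=\int_0^1t(1-t)\,\mathbb E\|a_t(x_t)\|^2dt,\qquad b(x)=x+u_0(x)=\mathbb E[x_1\mid x_0=x].$$

**Padding.** To vary the dimension while keeping the problem fixed, we append noise that the plan does not move:

$$z_0=(x_0,y),\qquad z_1=(x_1,y),\qquad y\sim\mathcal N(0,I_{D-d})\ \text{ independent of }(x_0,x_1).$$

The FM field of this plan is $(u_t(x),0)$. The OFM solution acts as the identity on $y$, and $\mathcal E_{OFM}$ does not depend on $D$. We write $\mathcal E_D(T)$ for the excess loss of $T\in\mathcal S_D$ under the padded plan.

**Theorem 1 (Limiting Loss of Straight Fields).** *Let $\gamma$ be a regular plan.*

*(a) For every $M>0$ there is a sequence $\epsilon_D\to0$ such that **every** $T\in\mathcal S_D$ satisfies*

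$$D^2\,\mathcal E_D(T)\ \ge\ \pi^2\mathcal A+4\,\mathbb E\min\big\{\|T(z_0)-(b(x_0),y)\|^2,\,M\big\}-\epsilon_D.$$

*(b) For **every** tame map $G:\mathbb R^d\to\mathbb R^d$ there are smooth diffeomorphisms $T_D\in\mathcal S_D$ such that*

$$\mathbb E\|T_D(z_0)-(G(x_0),y)\|^2\to0,\qquad D^2\,\mathcal E_D(T_D)\to\pi^2\mathcal A+4\,\mathbb E\|G(x_0)-b(x_0)\|^2.$$

Up to an additive constant, the limit is $4\,\mathbb E\|G(x_0)-x_1\|^2$. Thus the loss that is dual OT on convex potentials becomes ordinary least squares on straight fields.

**Corollary 1 (Cost of Straightness and Collapse).** *Let $\gamma$ be regular and let $D\to\infty$.*

1. *We have $D^2\inf_{\mathcal S_D}\mathcal E_D\to\pi^2\mathcal A$.*
2. *If $\mathcal E_D(T_D)\le\inf_{\mathcal S_D}\mathcal E_D+o(D^{-2})$, then $\|T_D(z_0)-(b(x_0),y)\|\to0$ in probability. For $\gamma=p_0\times p_1$, the generated data coordinates converge to the **single point** $\mathbb Ex_1$.*
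3. *If $T_D\in\mathcal S_D$ transports the law of $z_0$ to the law of $z_1$, then*
$$\liminf D^2\,\mathcal E_D(T_D)\ge\pi^2\mathcal A+4\,\mathbb W_2^2(b\#p_0,p_1).$$
*The last term is positive unless $x_1$ is a function of $x_0$.*

Relaxing the accuracy does not single out a transport map either. By Theorem 1(b), every tame generator $G$ is compatible with an excess loss of $O(D^{-2})$.

### 3.2 Theory: the Independent Plan without Padding

When all coordinates move, a small fraction of them can play the role of $y$.

**Theorem 2 (Collapsed Fields Beat the OT Field).** *Let $p_0=\mathcal N(0,I_D)$ and $\gamma=p_0\times p_1$. Assume that $p_1\propto e^{-U}$ has mean zero, with $U$ smooth and $\kappa^{-1}I\preceq\nabla^2U\preceq\kappa I$. Then there is $T\in\mathcal S_D$ with*

$$\mathcal E(T)\le CD^{1/3},\qquad\mathbb E\|T(x_0)\|^2\le CD^{1/3},$$

*whereas $\mathcal E_{OFM}\ge cD$ and $\mathbb E\|x_1\|^2\ge cD$. The constants $c,C>0$ depend only on $\kappa$.*

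This field removes all but a fraction $O(D^{-2/3})$ of the excess loss of OFM. It generates only a fraction $O(D^{-2/3})$ of the target variance.

### 3.3 Relation to Prior Works

**Restricted FM.** OFM [1] imposes both straightness and a potential. Imposing only a potential leads to $c$-Rectified Flow [4], whose relation to OT was clarified by Hertrich, Chambolle and Delon [5]. We impose only straightness. That a straight coupling need not be optimal was already noted in [3].

**Obstructions to straightness.** Tsimpos, Sharp and Marzouk [6] prove, under regularity assumptions, that the FM field of a linear interpolation is straight only if the plan is deterministic. Their result concerns exact equality with a straight field. Corollary 1 gives the asymptotic *distance* from the FM field to the straight class, which is positive but only of order $1/D$.

**Straightness penalties.** Consistency FM [7] and Isokinetic FM [8] penalize changes of velocity along trajectories. Khan [8] remarks informally that a hard zero-acceleration constraint would cause mode collapse. We know of no earlier proof of collapse, identification of the limiting map, or rate for the loss.

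**Techniques.** Our ingredients have the following origins.

- Families of lines that look different at different times recall Falconer's sets with prescribed projections [9].
- Polynomial Jacobians of line families are used in Kakeya theory, for example by Katz and Rogers [10].
- Rank-one splitting is standard in convex integration [11]. Straight flows with nilpotent gradients appear in [12].
- Storing information in fine scales of coordinates is used for normalizing flows in [13].
- The extremal kernels are those of Fejér, Korovkin and Jackson [14, 15].

The new step is to realize arbitrary positive polynomial partitions of unity by smooth straight flows, and to use them to attain the lower bound for every tame field.

## 4 Illustrative Example

Let $d=1$, $p_0=p_1=\mathcal N(0,1)$ and $\gamma=p_0\times p_1$. Then $Z_t=\sigma_tZ_0$ with $\sigma_t^2=t^2+(1-t)^2$. Direct integration gives

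$$\mathcal E_{OFM}=2-\frac\pi2,\qquad\inf_{\mathcal S_D}\mathcal E_D\sim\Big(\frac12+\frac\pi8\Big)\frac{\pi^2}{D^2}.$$

The collapse, though not the sharp rate, is visible in one formula. The field of the straight map $x\mapsto\frac\tau{1-\tau}x$ agrees with $u$ at the single time $t=\tau$. We let the $m=D-1$ noise coordinates choose $\tau$:

$$T(x,y)=\Big(\frac{\tau(y)}{1-\tau(y)}\,x,\ \ y+\frac\delta2\sin\frac y\delta\Big),\qquad\tau(y)=h\Big(\frac4m\sum_{i=1}^m\cos\frac{y_i}\delta\Big).$$

Here the sine acts coordinatewise, and $h:\mathbb R\to[\eta,1-\eta]$ is smooth with $|h(t)-t|\le2\eta$ on $[0,1]$. Each $T_t$ is a triangular diffeomorphism, so $T$ is straight.

The noise coordinates move by at most $\delta/2$, but their volume is redistributed. Consider the trajectory through a training point at time $t$. As $\delta\to0$, its initial phases $y_i/\delta$ become independent with density $(1+\frac t2\cos\theta)/2\pi$. Their cosines have mean $t/4$, so this trajectory has $\tau\approx t$.

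The noise therefore acts as a **clock**: at each time, almost all volume belongs to the lines whose velocity is correct at that time. Sampling starts at $t=0$ and meets only lines with $\tau\approx0$, which head for the mean. Letting $\delta\to0$, then $m\to\infty$, then $\eta\to0$, both the excess loss and the generated $x$-coordinate tend to zero.

## 5 Discussion

**Potential impact.** The convex potential in OFM does more than select one straight transport among many. It is the reason the minimizer is a transport at all. Exact straightness together with a nearly optimal FM loss does not certify a one-step generator, so any replacement for input convex networks must supply some further rigidity.

**Limitations** are discussed in Appendix B.

## A Proofs and auxiliary statements

The volume carried by a straight trajectory is a nonnegative polynomial in $t$ of degree at most $D$. The lower bound expresses how little such a polynomial can concentrate. The upper bound realizes the extremal polynomials by straight maps.

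### A.1 The lower bound

**Lemma 1 (Concentration of Polynomials).** *Let $J$ be a polynomial of degree at most $D$, nonnegative on $[0,1]$.*

*(i) We have $\int_0^1J\ge4J(0)/(D+3)^2$.*

*(ii) Fix $\eta>0$ and put $h=D^{-1/8}$. As $D\to\infty$, uniformly in $J$ and $\tau\in[\eta,1-\eta]$,*

$$\int_{\tau-h}^{\tau+h}(t-\tau)^2J\,dt\ \ge\ (1-o(1))\frac{\pi^2\tau(1-\tau)}{D^2}\int_{\tau-h}^{\tau+h}J\,dt-D^{-4}\int_0^1J\,dt.$$

*Proof.* (i) Let $n=\lceil D/2\rceil$. By the Markov–Lukács theorem [16, §1.21], $J=A^2+t(1-t)\tilde A^2$ for real polynomials $A,\tilde A$ with $\deg A\le n$. The Legendre polynomials $L_i$ on $[0,1]$, normalized by $L_i(0)=1$, satisfy $|L_i|\le1$ and $\int L_i^2=1/(2i+1)$. Expanding $A$ in them and applying Cauchy–Schwarz gives $A(0)^2\le(n+1)^2\int A^2$. This proves (i). We record the extremal polynomial for later use:

$$A_n=\frac1{(n+1)^2}\sum_{i=0}^n(2i+1)L_i,\qquad |A_n|\le A_n(0)=1,\qquad\int_0^1A_n^2=\frac1{(n+1)^2}.\tag{3}$$

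(ii) Fejér's inequality [14] states that a nonnegative trigonometric polynomial $F$ of degree at most $n$ satisfies, for every $\alpha$,

$$\int_{-\pi}^\pi\big(\cos\beta-\cos(\theta-\alpha)\big)F(\theta)\,d\theta\ge0,\qquad\beta=\frac\pi{n+2}.$$

Write $t=\frac{1-\cos\theta}2$ and $\tau=\frac{1-\cos\alpha}2$ with $\alpha\in(0,\pi)$. Take $F=J(t)\sin^2\theta\,\cos^{2k}\frac{\theta-\alpha}2$, with $k=\lceil\sqrt D\rceil$ and $n=D+k+2$. We obtain $\int_{-\pi}^\pi HJ\,|\sin\theta|\,d\theta\ge0$, where

$$H(\theta)=\big(\cos\beta-\cos(\theta-\alpha)\big)\,|\sin\theta|\,\cos^{2k}\tfrac{\theta-\alpha}2.$$

Off the arc $|\theta-\alpha|\le h$ we have $|H|\le2e^{-kh^2/4}=o(D^{-4})$. On the arc, the first factor of $H$ equals $\frac{1+o(1)}2\big((\theta-\alpha)^2-\beta^2\big)$. The last factor is at most $1$, and it is $1-o(1)$ wherever the first is negative. Also $(t-\tau)^2=(1+o(1))\tau(1-\tau)(\theta-\alpha)^2$. Hence, on the arc,

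$$H\le\frac{\sin\alpha}2\Big[(1+o(1))\frac{(t-\tau)^2}{\tau(1-\tau)}-(1-o(1))\frac{\pi^2}{D^2}\Big].$$

The image of the arc lies in $[\tau-h,\tau+h]$, and the bracket is positive on the rest of this interval. Since $|\sin\theta|\,d\theta=2|dt|$, the claim follows. ∎

**Proof of Theorem 1(a).** Fix $R>4$. Constants and $o(1)$ terms may depend on $\gamma,R,M$, but not on $T$ or on the trajectory. Keep $h=D^{-1/8}$, and let $g$ be the density of $\mathcal N(0,I_{D-d})$. For a starting point $z$, write $T_t(z)=(x(t),y(t))$ and $w=T(z)-z$, and set

$$J(t)=\det\nabla T_t(z),\qquad W(t)=J(t)\,p_t(x(t))\,g(y(t)),\qquad e(t)=(u_t(x(t)),0)-w.$$

Then $J$ is a polynomial of degree at most $D$, positive on $[0,1)$, with $J(0)=1$. By change of variables,

$$\mathcal E_D(T)=\int\!\!\int_0^1W\|e\|^2\,dt\,dz,\qquad\int W(t)\,dz=1\quad(0\le t<1).$$

*Step 1: interior times.* Define $\psi(t,x,y)=\pi^2t(1-t)\|a_t(x)\|^2$ on the set

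$$t\in[2/R,\,1-2/R],\qquad\|x\|\le R,\qquad\|a_t(x)\|\ge1/R,\qquad\|y\|\le2\sqrt D,$$

and $\psi=0$ elsewhere. This function is bounded uniformly in $D$. We claim that along every trajectory

$$D^2\int_{1/R}^1W\|e\|^2dt\ \ge\ \int_0^1W\psi\,dt-o(1)\int_0^1W\,dt.\tag{4}$$

Call $t_*$ a *contact time* if $D^2\|e(t_*)\|^2<\psi(t_*,T_{t_*}(z))$. If there is none, (4) is immediate.

Suppose that $t_*$ is a contact time. Then $\|e(t_*)\|=O(1/D)$. So $\dot x=O(1)$, $\dot y=O(1/D)$, and $x(t)$ stays in a fixed compact set. Since $\|y(t_*)\|\le2\sqrt D$, the factor $g(y(t))$ is constant on $[0,1]$ up to a factor $1+o(1)$. Consequently $W/J$ is constant up to a bounded factor on $[0,1]$, and up to a factor $1+o(1)$ on $|t-t_*|\le4h$.

Put $a_*=a_{t_*}(x(t_*))$. On the latter interval, $\frac d{dt}u_t(x(t))=a_*+O(h)$. The component of $e$ along $(a_*,0)$ therefore has a zero $\tau=t_*+O(1/D)$, and

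$$\|e(t)\|\ge(1-o(1))\,\|a_*\|\,|t-\tau|\qquad\text{for }|t-t_*|\le4h.\tag{5}$$

On the window $I=[\tau-h,\tau+h]$ we also have $\psi\le(1+o(1))\pi^2\tau(1-\tau)\|a_*\|^2$. Lemma 1(ii) now gives

$$D^2\int_IW\|e\|^2\ge(1-o(1))\int_IW\psi-O(D^{-2})\int_0^1W.$$

Choose a maximal $3h$-separated set of contact times. Its $O(1/h)$ windows are disjoint and lie in $[1/R,1]$. By (5), they contain all contact times. Summing over the windows, and using $D^2\|e\|^2\ge\psi$ elsewhere, proves (4).

*Step 2: initial times.* Suppose that $\|x(0)\|\le R$ and $\|y(0)\|\le2\sqrt D$. We claim that

$$D^2\int_0^{1/R}W\|e\|^2dt\ \ge\ 4W(0)\min\{\|e(0)\|^2,M\}-o(1)\Big(W(0)+\int_0^1W\,dt\Big).\tag{6}$$

Let $k=\lceil D^{3/4}\rceil$. Let $c_R>0$ be the ratio of the minimum to the maximum of $p_t(x)$ on $[0,1]\times B_{R+1}$. Fix $K$ larger than $R$, than $8M/c_R$, and than twice the maximum of $\|u\|$ on that set.

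If $\|w\|\le K$, then $g(y(t))\ge e^{-kt}g(y(0))$ for large $D$. Continuity and positivity of $p$ give

$$W(0)J(t)(1-t)^{2k}\le(1+o(1))W(t)\mathbf 1_{\{t\le h\}}+Ce^{-kh}W(t).$$

By Lemma 1(i), the integral of the left side is at least $(4-o(1))W(0)/D^2$. Since $e$ is bounded and $e(t)=e(0)+O(h)$ on $[0,h]$, inequality (6) follows.

If $\|w\|>K$, put $s=1/\|w\|<1/R$. During $[0,s]$ the trajectory moves by at most $1$. On this interval,

$$\|e\|\ge\|w\|/2,\qquad W(t)\ge c_RW(0)J(t)(1-t/s)^k.$$

Lemma 1(i), rescaled to $[0,s]$, gives for large $D$

$$\int_0^sW\|e\|^2dt\ge\frac{c_R\|w\|\,W(0)}{(D+k+3)^2}\ge\frac{4M\,W(0)}{D^2}.$$

So (6) holds in this case too.

*Step 3: conclusion.* Integrate (4) and (6) in $z$ and add. Note that $\|e(0)\|=\|T(z)-(b(x),y)\|$ for $z=(x,y)$, and that $\mathbb P(\|y\|>2\sqrt D)\to0$. The restriction $\|x(0)\|\le R$ loses at most $4M\,\mathbb P(\|x_0\|>R)$. Finally, $\int_0^1\mathbb E\psi(t,z_t)\,dt\to\pi^2\mathcal A$ when $D\to\infty$ and then $R\to\infty$. All errors are uniform in $T$, which proves (a). ∎

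### A.2 Clocks

**Lemma 2 (Main Realization Lemma).** *Let $P_1,\dots,P_n$ be polynomials of degree at most $k$, positive on $[0,1]$, with sum $1$. Let $\epsilon>0$. There are a smooth $\mathbb Z^k$-periodic map $\varphi:\mathbb R^k\to\mathbb R^k$ and disjoint compact sets $E_j\subset(0,1)^k$ with the following property. For every $t\in[0,1]$, the map $\mathrm{id}+t\varphi$ is a diffeomorphism, and the probability measure $\nu_t=\det(I+t\nabla\varphi)\,d\zeta$ on $\mathbb R^k/\mathbb Z^k$ satisfies*

$$\nu_t(E_j)\ge(1-\epsilon)P_j(t)\qquad\text{for all }j.$$

*Proof.* Let $\mathcal M$ be the open set of matrices $A$ with $\det(I+tA)>0$ for all $t\in[0,1]$.

*Splitting.* Suppose that $\nabla\varphi=A$ on an open set $\Omega\subset(0,1)^k$, where $A=\lambda A'+(1-\lambda)A''$ with $A',A''\in\mathcal M$ and $A'-A''=pq^\top$. The determinant is affine along rank-one lines, so the segment $[A',A'']$ lies in $\mathcal M$.

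Take a cutoff $\chi\in C_c^\infty(\Omega;[0,1])$ equal to $1$ on an open set of nearly full measure. Let $H$ be a slightly mollified $1$-periodic sawtooth with slopes $1-\lambda$ and $-\lambda$. Add $\delta\chi(\zeta)H(\langle q,\zeta\rangle/\delta)\,p$ to $\varphi$. The new gradient is

$$A+\chi H'\,pq^\top+\delta H\,p\nabla\chi^\top.$$

For small $\delta$ it lies in $\mathcal M$. It equals $A'$ and $A''$ on open subsets whose proportions in $\Omega$ are arbitrarily close to $\lambda$ and $1-\lambda$. The step can be repeated inside these subsets.

*Choice of splittings.* Start with $\varphi=0$. For $i=1,\dots,k-1$, split the entry $(i,i+1)$ into $\pm1$. All matrices involved are strictly upper triangular, so they lie in $\mathcal M$. We reach matrices $A_\sigma=\sum_i\sigma_ie_ie_{i+1}^\top$ with signs $\sigma_i$. For $r\in\mathbb R^k$,

$$\det\big(I+t(A_\sigma+e_kr^\top)\big)=1+t\,r^\top(I+tA_\sigma)^{-1}e_k=1+\sum_{i=1}^k\pm r_{k+1-i}\,t^i,$$

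with signs depending only on $\sigma$ and $i$. Hence there is a unique $r^{(j)}$ for which this polynomial is $P_j(t)/P_j(0)$. The identity $\sum_jP_j=1$ gives $\sum_jP_j(0)r^{(j)}=0$.

The matrices $A_\sigma+e_kr^{(j)\top}$ differ only in the last row, and their convex hull lies in $\mathcal M$. So $n-1$ further splittings produce them in proportions arbitrarily close to $P_j(0)$. We obtain disjoint compact sets $E_j$, of measure at least $(1-\epsilon)P_j(0)$, on which $\det(I+t\nabla\varphi)=P_j(t)/P_j(0)$.

Extend $\varphi$ periodically. The map $\mathrm{id}+t\varphi$ is a proper local diffeomorphism of $\mathbb R^k$, hence a diffeomorphism by Hadamard's theorem. It descends to a diffeomorphism of the torus, so $\nu_t$ has mass one. ∎

**Lemma 3 (Optimal Clock).** *For large $k$ there are polynomials $P_*,P_1,\dots,P_n$ of degree at most $k$, positive on $[0,1]$ and with sum $1$, and nodes $\tau_j\in[0,1]$, such that*

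$$\sum_jP_j(t)(t-\tau_j)^2\le\frac{\pi^2t(1-t)}{k^2}+\varepsilon_k(t),\qquad tP_*(t)+\sum_jP_j(t)|t-\tau_j|^3\le\varepsilon_k(t),$$

$$\int_0^1\varepsilon_k=O(k^{-9/4}),\qquad P_*(0)=1-O(k^{-1/4}),\qquad\int_0^1P_*\le\frac{4+o(1)}{k^2}.$$

*Proof.* Put $\beta=\pi/(k+2)$. The Fejér–Korovkin kernel [15] is the even trigonometric polynomial of degree $k$

$$F(\theta)=\frac2{k+2}\Big|\sum_{l=0}^k\sin((l+1)\beta)\,e^{il\theta}\Big|^2=\frac{2\sin^2\beta\,\cos^2\frac{(k+2)\theta}2}{(k+2)(\cos\theta-\cos\beta)^2}.$$

By the first formula, the circle averages of $F$ and $F\cos\theta$ are $1$ and $\cos\beta$. By the second, the average of $F\cdot(\cos\theta-\cos\beta)^2$ is $\sin^2\beta/(k+2)$.

For $j=1,\dots,k+3$, let $\alpha_j=2\pi j/(k+3)$ and $\tau_j=\frac{1-\cos\alpha_j}2$. With $t=\frac{1-\cos\theta}2$ and $\theta\in[0,\pi]$, set

$$Q_j(t)=\frac{F(\alpha_j-\theta)+F(\alpha_j+\theta)}{2(k+3)}.\tag{7}$$

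These are nonnegative polynomials in $t$ of degree at most $k$. Averaging over the $\alpha_j$ is exact in degree at most $k+2$, so $\sum_jQ_j=1$.

Let $\vartheta$ take the value $\alpha_j-\theta$, reduced to $(-\pi,\pi]$, with probability $F(\alpha_j-\theta)/(k+3)$. By symmetry, $\tau=\frac{1-\cos(\theta+\vartheta)}2$ has the law $\sum_jQ_j(t)\delta_{\tau_j}$. Exactness gives $\mathbb E\cos\vartheta=\cos\beta$ and $\mathbb E(1-\cos\vartheta)^2=O(k^{-3})$. Hence

$$\mathbb E\vartheta^4=O(k^{-3}),\qquad\mathbb E\vartheta^2=\pi^2k^{-2}+O(k^{-3}),\qquad\mathbb E|\vartheta|^3=O(k^{-5/2}).$$

Since $\tau-t=\sqrt{t(1-t)}\,\vartheta+O(\vartheta^2)$, we obtain

$$\mathbb E(t-\tau)^2=\frac{\pi^2t(1-t)}{k^2}+O(k^{-5/2}),\qquad\mathbb E|t-\tau|^3=O(k^{-5/2}).\tag{8}$$

It remains to make room for $P_*$. Let $s=k^{-3/4}$ and $Q=\sum_{\tau_j\le2s}Q_j$. By (8) and Chebyshev's inequality, $Q\ge1-Ck^{-1/2}$ on $[0,s]$ and $Q\le C(kt)^{-2}$ on $[4s,1]$. Thus $\int_0^1tQ\,dt=O(s^2)$. Move all nodes $\tau_j\le2s$ to $0$. This increases each moment in (8) by at most $6stQ(t)$, whose integral is $O(k^{-9/4})$.

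With $l=\lceil k^{7/8}\rceil$ and the polynomial (3), put

$$P_*=(1-k^{-1/4})\,(1-t)^l\,A_{\lfloor(k-l)/2\rfloor}^2.$$

Then $P_*\le Q$ on $[0,s]$ and $P_*\le e^{-k^{1/8}}$ on $[s,1]$. Also $\int P_*\le(4+o(1))k^{-2}$, and so $\int tP_*=O(k^{-11/4})$.

Take the family consisting of $P_*$, of $Q-P_*$ with node $0$, and of the remaining $Q_j$. Its sum is $1$, and each member exceeds $-k^{-5}$. Add $k^{-5}$ to each member and renormalize. This changes every estimate by $O(k^{-4})$. ∎

### A.3 The upper bound

We use the following consequence of the Riemann–Lebesgue lemma.

**Fast phases.** If a random vector $(\xi,y)$ with $y\in\mathbb R^m$ has a density, then as $\delta\to0$ the triple $(\xi,y,\,y/\delta\bmod\mathbb Z^m)$ converges in law. In the limit, the third entry is uniform on the torus and independent of $(\xi,y)$.

**Proof of Theorem 1(b).** A clock alone is not enough, because the tangent lines of $u_\tau$ may cross. We use $o(D)$ further coordinates to locate $x$ by successive refinement, so that only constant velocities are needed locally.

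*Step 1: parameters and clock.* Put $\Lambda=D^{1/100}$ and $R=\Lambda^c$. Choose $c\in(0,1]$ so small that, for large $D$, the derivatives of order at most two of $u$ and $G-\mathrm{id}$ are bounded by $\Lambda$ on $[0,1]\times B_{5R}$. Let

$$n=\lceil\log_2D\rceil,\qquad N=\lceil\sqrt D\rceil,\qquad k=D-d-ndN=(1-o(1))D.$$

Trajectories will be labelled by $x\in\mathbb R^d$ and $\omega=(\zeta,s)\in\mathbb R^{D-d}$. Here $\zeta\in\mathbb R^k$, and $s=(s_{jil})$ with $0\le j<n$, $1\le i\le d$ and $1\le l\le N$.

Apply Lemma 2, with $\epsilon=D^{-4}$, to the polynomials of Lemma 3. We get $\varphi$ and cells $E_*,E_1,E_2,\dots$. Choose smooth periodic functions $\tau,\lambda:\mathbb R^k\to[0,1]$ with $(\tau,\lambda)=(\tau_j,0)$ on $E_j$ and $(\tau,\lambda)=(0,1)$ on $E_*$. Put

$$f=(1-\lambda)u_\tau+\lambda(G-\mathrm{id}).$$

For each $\zeta$, the map $f$ is bounded by $\Lambda$ and is $\Lambda$-Lipschitz on $B_{5R}$.

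*Step 2: a straight field on $\mathbb R^d$ for each $\omega$.* Fix a smooth $\chi:\mathbb R^d\to[0,1]$ with $\chi=1$ on $B_1$, $\chi=0$ outside $B_2$, and $\|\nabla\chi\|\le2$. Put $\mathrm{clip}(x)=x\chi(x)$, $r_j=2R\,8^{-j}$ and $\rho_j=8\Lambda r_j$. Define $S_j\in\mathbb R^d$ by $S_j^i=\frac2N\sum_l\cos2\pi s_{jil}$, and set

$$q_0=0,\qquad q_{j+1}=q_j+r_j\,\mathrm{clip}(64\Lambda S_j),\qquad c_j=f(q_j),\qquad\ell_j(t)=q_j+(t-\tau)c_j.$$

Since $\|q_{j+1}-q_j\|\le2r_j$, all $q_j$ lie in $B_{5R}$. It follows that

$$\|c_{j+1}-c_j\|\le2\Lambda r_j=\rho_j/4,\qquad B(\ell_{j+1}(0),4\rho_{j+1})\subset B(\ell_j(0),\rho_j).\tag{9}$$

Define

$$w(x)=c_0+\sum_{j<n}(c_{j+1}-c_j)\,\chi\Big(\frac{x-\ell_j(0)}{\rho_j}\Big).$$

By (9), at most one summand has nonzero gradient at any point, so $\|\nabla w\|\le1/2$. Moreover, $w(x)$ is a convex combination of the $c_j$, so $\|w\|\le\Lambda$. Thus $X_t=\mathrm{id}+tw$ is a diffeomorphism for $t\in[0,1]$. Let $V(t,\xi,\omega)=w(X_t^{-1}\xi)$ be its field. Since $w=c_n$ on $B(\ell_n(0),\rho_n)$,

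$$V(t,\xi,\omega)=c_n\qquad\text{whenever }\|\xi-\ell_n(t)\|\le\rho_n.\tag{10}$$

*Step 3: the straight map on $\mathbb R^D$.* Let $\Theta(x)=x\chi(x/2)/8$. This map equals $x/8$ on $B_2$, vanishes outside $B_4$, and has norm at most $1/2$. Put

$$\theta_j(t,\xi)=\Theta\big((\xi-\ell_j(t))/\rho_j\big).$$

It depends on $\omega$ only through $\zeta$ and the blocks of $s$ with first index smaller than $j$.

We claim that $t\mapsto\theta_j(t,X_t(x))$ is affine for every $x$. On the shell $2\rho_j\le\|x-\ell_j(0)\|\le4\rho_j$ we have $w=c_j$. So this shell moves rigidly with $\ell_j$, and $\theta_j$ is constant along its trajectories. Other trajectories cannot enter it, because $X_t$ is injective. They remain inside, where $\Theta$ is linear, or outside, where $\Theta=0$. This proves the claim.

Now define

$$Y(t,\xi,\omega)=\Big(\zeta+t\varphi(\zeta),\ \Big(s_{jil}+\theta_j^i(t,\xi)\,\frac{\sin2\pi s_{jil}}{2\pi}\Big)_{j,i,l}\Big),$$

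$$\Phi_t(x,\omega)=\big(X_t(x),\ \delta\,Y(t,X_t(x),\omega)\big).$$

The map $Y(t,\xi,\cdot)$ is a block triangular diffeomorphism that commutes with integer translations. Hence $\Phi_t$ is a smooth diffeomorphism of $\mathbb R^D$, being the composition of $(x,\omega)\mapsto(X_t(x),\omega)$ and $(\xi,\omega)\mapsto(\xi,\delta Y)$. By the claim, $\Phi_t$ is affine in $t$. Therefore $T=\Phi_1\circ\Phi_0^{-1}$ is straight, and

$$v_t^T(\xi,y)=\big(V(t,\xi,\omega),\,O_D(\delta)\big),\qquad\text{where }Y(t,\xi,\omega)=y/\delta.$$

Let $\delta\to0$ with $D$ fixed. By the fast phase property and dominated convergence,

$$\mathcal E_D(T)\to\int_0^1\mathbb E\|V(t,\xi,\omega)-u_t(\xi)\|^2dt.\tag{11}$$

On the right, $\xi\sim p_t$. Given $\xi$, the label $\omega$ has the following density on the torus:

$$\det\partial_\omega Y=\det(I+t\nabla\varphi(\zeta))\prod_{j,i,l}\big(1+\theta_j^i(t,\xi)\cos2\pi s_{jil}\big).\tag{12}$$

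*Step 4: the label locates $\xi$.* Fix $t$ and $\xi\in B_{R/2}$. Under (12), $\zeta\sim\nu_t$. Given $\zeta$ and the earlier blocks, $S_j^i$ is an average of $N$ independent variables in $[-2,2]$ with mean $\theta_j^i$. By Hoeffding's inequality, the event

$$\|S_j-\theta_j\|\le2^{-11}\Lambda^{-1}\quad\text{for all }j<n\tag{13}$$

fails with probability at most $2nd\exp(-N/(2^{25}d\Lambda^2))=O(D^{-4})$.

Write $\Delta=t-\tau$, and assume (13) and $|\Delta|\le1/(64\Lambda)$. We show by induction that $o_j=\xi-\ell_j(t)$ satisfies $\|o_j\|\le r_j/2$. For $j=0$, we have $\|o_0\|\le R/2+1/64\le r_0/2$.

If the bound holds for $j$, then $\theta_j=o_j/(64\Lambda r_j)$, so $\|64\Lambda S_j-o_j/r_j\|\le1/32$. The clip is then inactive, and

$$\|o_{j+1}\|\le\|o_j-(q_{j+1}-q_j)\|+|\Delta|\,\|c_{j+1}-c_j\|\le\frac{r_j}{32}+\frac{r_j}{32}=\frac{r_{j+1}}2.$$

Thus $\|o_n\|\le RD^{-3}$. By (10), $V=f(q_n)$ with $q_n=\xi-\Delta V-o_n$. Therefore

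$$V=f(\xi-\Delta V)+O(\Lambda^2D^{-3}).\tag{14}$$

*Step 5: the loss.* If $\zeta\in E_j$, then $f=u_{t-\Delta}$. Equation (14) first gives $V-u_t(\xi)=O(\Lambda^2|\Delta|+\Lambda^2D^{-3})$. Inserting this into the Taylor expansion of (14) at $(t,\xi)$ gives

$$V=u_t(\xi)-\Delta\,a_t(\xi)+O(\Lambda^3\Delta^2+\Lambda^3D^{-3}).$$

If $\zeta\in E_*$, then $\Delta=t$, and (14) gives $V-u_t(\xi)=G(\xi)-b(\xi)+O(\Lambda^2t+\Lambda^2D^{-3})$. Consequently

$$\|V-u_t(\xi)\|^2\le\begin{cases}(t-\tau_j)^2\|a_t(\xi)\|^2+C\Lambda^6\big(|t-\tau_j|^3+D^{-3}\big),&\zeta\in E_j,\\[2pt]\|G(\xi)-b(\xi)\|^2+C\Lambda^6\big(t+D^{-3}\big),&\zeta\in E_*.\end{cases}$$

These bounds also hold when $|\Delta|>1/(64\Lambda)$, since the left side is at most $4\Lambda^2$.

The law of the cell containing $\zeta$ is within $D^{-4}$ of $(P_*(t),P_1(t),\dots)$ in total variation. The region $\|\xi\|>R/2$ contributes $O(D^{-3})$, because $\|V\|\le\Lambda$, the field $u$ is tame, and all moments of $\gamma$ are finite. Also $t\mapsto\mathbb E\|G(x_t)-b(x_t)\|^2$ is Lipschitz. By Lemma 3, the right side of (11) is therefore at most

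$$\frac{\pi^2\mathcal A+(4+o(1))\,\mathbb E\|G(x_0)-b(x_0)\|^2}{k^2}+O(\Lambda^6D^{-9/4}).$$

The last term is $o(D^{-2})$.

At $t=0$, we have $\zeta\in E_*$ with probability $1-O(D^{-1/4})$, and then $\Delta=0$ in (14). Hence

$$\lim_{\delta\to0}\mathbb E\|T(z_0)-(G(x_0),y)\|^2=O(\Lambda^2D^{-1/4})=o(1).$$

Choosing $\delta=\delta_D$ small enough gives the convergence of the maps and the required upper bound on $\limsup D^2\mathcal E_D(T_D)$. Part (a), with $M\to\infty$, gives the matching lower bound. ∎

**Proof of Corollary 1.** Item 1 follows from (a), and from (b) with $G=b$. Item 2 then follows from (a) with $M=1$.

For item 3, let $X$ be the first $d$ coordinates of $T_D(z_0)$. Since $X\sim p_1$, the variables $\|X-b(x_0)\|^2$ are uniformly integrable and have mean at least $\mathbb W_2^2(b\#p_0,p_1)$. Apply (a) and let $M\to\infty$. Finally, $\mathbb E\|b(x_0)\|^2<\mathbb E\|x_1\|^2$ unless $x_1=b(x_0)$ almost surely. ∎

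### A.4 Proof of Theorem 2

Constants depend only on $\kappa$. We use three standard facts. A density $e^{-H}$ with $\alpha I\preceq\nabla^2H\preceq\beta I$ satisfies the Poincaré inequality with constant $1/\alpha$ [18]. Its covariance is at least $I/\beta$, by the Cramér–Rao inequality. Convolution preserves log-concavity [18]. In particular,

$$D/\kappa\le\mathbb E\|x_1\|^2\le\kappa D,\qquad\mathbb E\|\nabla U(x_1)\|^2=\mathbb E\operatorname{tr}\nabla^2U(x_1)\le\kappa D.$$

*Step 1: the FM field.* Let $w=x_1-x_0$. The density of $(x_t,w)$ is $\rho=p_0(x-tw)\,p_1(x+(1-t)w)$. It satisfies

$$\partial_t\rho=-\langle w,\nabla_x\rho\rangle,\qquad(2\kappa)^{-1}I\preceq-\nabla_w^2\log\rho\preceq\kappa I.$$

The function $\sigma=\nabla_x\log\rho=-x_0-\nabla U(x_1)$ is $\kappa$-Lipschitz in $w$. Differentiation under the integral shows that $u$ is $C^1$ on $[0,1]\times\mathbb R^D$, with

$$\nabla u=\mathrm{Cov}(w,\sigma\mid x_t),\qquad a=-\mathrm{Cov}\big(w,\langle w-u,\sigma\rangle\mid x_t\big).$$

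Cauchy–Schwarz and the conditional Poincaré inequality give $\|\nabla u\|\le L:=2\kappa^2$ and

$$\mathbb E\|a_t(x_t)\|^2\le C\,\mathbb E\big[\|\sigma\|^2+\|w-u\|^2\big]\le CD.$$

Also $\mathbb E\|u_t(x_t)\|^2\le CD$. Since $\|u_\tau(Z_t)-u_t(Z_t)\|\le L\|Z_t-Z_\tau\|+\|\dot Z_t-\dot Z_\tau\|$, we get

$$\mathbb E\|u_\tau(x_t)-u_t(x_t)\|^2\le CD(t-\tau)^2.\tag{15}$$

For $0<\tau<1$, differentiating the Gaussian convolution $p_\tau$ gives

$$I-\tau\nabla u_\tau=-(1-\tau)\nabla^2\log p_\tau\succeq0,\qquad I+(1-\tau)\nabla u_\tau=\frac{\tau\,\mathrm{Cov}(x_1\mid x_\tau)}{(1-\tau)^2}\succeq0.$$

By convex combination and continuity,

$$I+(t-\tau)\nabla u_\tau\succeq0\qquad\text{for all }t,\tau\in[0,1].\tag{16}$$

*Step 2: the map.* We may assume that $D$ is large, since otherwise $T=\mathrm{id}$ works. Let $m=\lceil D^{1/3}\rceil$ and write $x=(\xi,y)\in\mathbb R^{D-m}\times\mathbb R^m$. Let $\Pi$ be the projection onto the first factor, which we regard as a subspace of $\mathbb R^D$.

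Use (7) with $k=m$ and the normalized Jackson kernel $F\propto(\sin\frac{l\theta}2/\sin\frac\theta2)^6$, where $l=\lfloor m/3\rfloor$. The circle average of $F\cdot(1-\cos\theta)^2$ is $O(m^{-4})$, so $\sum_jQ_j(t)(t-\tau_j)^4=O(m^{-4})$. Add $m^{-5}$ to each $Q_j$, renormalize, and apply Lemma 2 with $\epsilon=m^{-4}$. We obtain $\varphi$ and a smooth periodic $\tau:\mathbb R^m\to[0,1]$ with

$$\int(t-\tau(\zeta))^4\,d\nu_t(\zeta)\le Cm^{-4}\qquad\text{for all }t\in[0,1].\tag{17}$$

Put $f_\tau=(1-1/m)\,\Pi u_\tau$ and

$$\Phi_t(q,\zeta)=\Big(q+(t-\tau(\zeta))\,f_{\tau(\zeta)}(q,\delta\zeta),\ \ \delta(\zeta+t\varphi(\zeta))\Big).$$

By (16), the first component is $1/m$-strongly monotone in $q$. So $\Phi_t$ is a triangular diffeomorphism, affine in $t$, and $T=\Phi_1\circ\Phi_0^{-1}$ is straight.

Its field at $x$ is $V(t,\tau(\zeta),x)+O_D(\delta)$. Here $\zeta+t\varphi(\zeta)=y/\delta$, and $V\in\mathbb R^{D-m}$ is the unique solution of

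$$V-f_\tau(x-(t-\tau)V)=0.$$

The left side is strongly monotone in $V$ with constant $\mu=\max\{1/m,\,1-L|t-\tau|\}$, and $\mu^{-1}\le2+2Lm|t-\tau|$. Evaluating it at $f_\tau(x)$ gives

$$\|V-f_\tau(x)\|\le C\big(|t-\tau|+m(t-\tau)^2\big)\|u_\tau(x)\|.$$

The discarded coordinates contribute

$$\mathbb E\|(I-\Pi)u_t(x_t)\|^2\le\mathbb E\|(I-\Pi)w\|^2\le Cm.$$

As $\delta\to0$, the label $\zeta$ modulo $\mathbb Z^m$ becomes independent of $x_t$, with law $\nu_t$. The function $V$ is continuous with linear growth in $x$, so second moments converge. By (15) and (17),

$$\lim_{\delta\to0}\mathbb E\|v_t^T(x_t)-u_t(x_t)\|^2\le C\Big(m+\frac D{m^2}\Big)\le CD^{1/3}\qquad\text{for every }t.$$

Integrate in $t$ by dominated convergence, and separately take $t=0$, where $u_0(x)=-x$. Both bounds on $T$ follow for small $\delta$.

*Step 3: the OFM loss.* Let $\bar Z=(Z_0+Z_1)/2$. By (2), $\mathcal E_{OFM}\ge\mathbb E\|Z_{1/2}-\bar Z\|^2$. Using $Z_t\sim p_t$, Jensen's inequality and the conditional covariance bound, we get

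$$\mathbb E\|\bar Z\|^2-\mathbb E\|Z_{1/2}\|^2=\frac{\mathbb E\|w\|^2-\mathbb E\|Z_1-Z_0\|^2}4\ge\frac14\int_0^1\mathbb E\operatorname{tr}\mathrm{Cov}(w\mid x_t)\,dt\ge\frac D{4\kappa}.$$

Both second moments on the left are at most $CD$. The triangle inequality in $L^2$ then gives $\mathbb E\|Z_{1/2}-\bar Z\|^2\ge cD$. ∎

## B Limitations

**(a) Padding.** The sharp constants and the collapse of *every* near-minimizer are proved for a fixed plan with padded coordinates. For the fully independent plan, Theorem 2 exhibits a collapsed field with small excess loss. It does not classify the near-minimizers, and we do not claim that the exponent $1/3$ is sharp.

**(b) Population loss.** The results concern the objective, not a particular optimizer. Our fields oscillate rapidly in the clock coordinates, and a strongly regularized model may be unable to represent them.

**(c) Large dimension.** Theorem 1 is asymptotic, and we have not optimized its error terms.
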